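# On the Depth Efficiency of Boltzmann Machines: An Osculating Space Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Boltzmann machines were introduced in the belief that a second hidden layer can compactly represent distributions that a restricted Boltzmann machine (RBM) cannot. Existing proofs of such a gap either bound the weights of the RBM or assume an unproven hypothesis from complexity theory. We prove an exponential gap with neither condition. Take an RBM with $n$ visible and $n$ hidden units, and place a single unit on top of its hidden layer. For large $n$ and almost all weights, an RBM needs at least $2^{0.36n}$ hidden units to realize the resulting distribution, or to approximate it arbitrarily well. With a slightly superlinear first layer the bound becomes $2^{n-o(n)}$, which is optimal in the exponent.

The same bounds hold for deep belief networks and for mixtures of product distributions. In particular, an RBM with $m$ hidden units does not contain the mixtures of $m+1$ products for any $2\le m\le 2^n/n^2$. Exponentially many units are also needed for almost all matrix product states of bond dimension two. Our proofs count the linearly independent high-order derivatives of the log-likelihood with respect to the parameters. The count is subadditive over experts and cannot increase in the limit, so weight magnitudes play no role.

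## 1 Introduction

The restricted Boltzmann machine is the basic generative model with one hidden layer, and stacking it leads to deep belief networks (Hinton et al., 2006) and deep Boltzmann machines (Salakhutdinov and Hinton, 2009). A single layer is already universal (Le Roux and Bengio, 2008). In fact, $2^{n-1}-1$ hidden units approximate every distribution on $n$ bits arbitrarily well (Montúfar and Ay, 2011). Any representational case for depth must therefore be about size: are there small deep models that no small RBM can reproduce?

The available answers come with conditions. Martens et al. (2013) proved an exponential lower bound for RBMs whose weights are not too large. They left open the problem of proving one, for a specific distribution, with no restriction on the weights. Gao and Duan (2017) separated deep from restricted machines in the quantum setting, assuming that the polynomial hierarchy does not collapse. Counting parameters requires no assumption, but against a deep model of polynomial size it gives only a polynomial bound. The restriction on weights matters, since the standard universality constructions send weights to infinity.

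A related question concerns mixtures of product distributions. Montúfar and Morton (2015) showed that a mixture needs exponentially many components in order to contain an RBM. In the converse direction the known results are positive. An RBM with $m$ hidden units contains, up to closure, the mixtures of $m+1$ products if the components have disjoint supports (Montúfar et al., 2011), if $m=1$, or if $(n,m)=(3,2)$ (Seigal and Montúfar, 2018). The two models also have the same number of parameters. To our knowledge it was not known whether polynomially many hidden units suffice in general. The same holds for the conversion of matrix product states into RBMs, studied by Chen et al. (2018).

In this paper we answer these questions for the notion of representation used in the universality and containment results above, namely approximation to arbitrary accuracy. Our main result (thm. 1 and corollary 2) is that *almost every deep Boltzmann machine with at least $n$ units in its first hidden layer requires an RBM of exponential size, even if its second layer has one unit, and even if the RBM may use unbounded complex weights*. The result covers specific distributions, for example the machine whose weights are square roots of distinct primes. It applies equally to deep belief networks and mixtures, and thm. 4 treats hidden Markov models and matrix product states. We prove that the distance to small RBMs is positive, but do not estimate it. The problem at a fixed accuracy, with unrestricted weights, is not settled here.

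Sec. 2 fixes notation, and sec. 3 presents the models. Sec. 4 states the results and outlines their proofs, and sec. 5 concludes. A generalization to arbitrary products of experts is given in app. A, complete proofs in app. B, and a survey of related work in app. C.

## 2 Preliminaries

Let $\mathcal X=\{0,1\}^n$. We regard a distribution, or an unnormalized wave function, as a vector in $\mathbb C^{\mathcal X}$, and write $\mathcal T$ for the set of such vectors with no zero entry. Products of vectors are entry-wise, and $S_1*S_2=\{f_1f_2:f_1\in S_1,f_2\in S_2\}$. For $\mathbf u=(u_0,\ldots,u_n)$ and $x\in\mathcal X$ we use the shorthand
$$\mathbf u^x:=u_0\prod_{i:\,x_i=1}u_i .$$
If $u_i=e^{w_i}$, this is the exponential of the affine function $w_0+\sum_iw_ix_i$. We call the $w_i$ *weights* (biases included) and the $u_i$ *multiplicative weights*. "Almost every" refers to Lebesgue measure, and means the same for real weights as for positive multiplicative weights.

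Two quantities appear throughout:
$$B(n,k):=\sum_{i=0}^k\binom ni,\qquad K(n,k):=\sum_{l=1}^kB(n,l).$$
The first is the dimension of the space of polynomials of degree at most $k$ on $\mathcal X$.

Fix an o-minimal expansion of the real field, and call a set or map *tame* if it is definable in it. We identify $\mathbb C$ with $\mathbb R^2$. For all results in the body of the paper, "tame" may be read as "semialgebraic", i.e. described by finitely many polynomial equalities and inequalities. The wider notion, which also admits the real exponential (Wilkie, 1996), is needed only for app. A.

## 3 Shallow and Deep Generative Models

### 3.1 Shallow Model as a Product of Experts

Summing out the $m$ hidden units of an RBM gives a product of experts (Hinton, 2002):
$$f(x)=\mathbf a^x\prod_{j=1}^m\left(1+\mathbf u_j^x\right).\tag{1}$$
Let $\mathcal R_{n,m}\subset\mathbb C^{\mathcal X}$ be the set of these vectors, with all multiplicative weights ranging over $\mathbb C\setminus\{0\}$. The factor $a_0$ absorbs normalization. Thus $\mathcal R_{n,m}$ contains all ordinary RBM distributions, as well as the RBM wave functions of Carleo and Troyer (2017). Define
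$$\operatorname{width}(f):=\inf\{m: f\in\overline{\mathcal R_{n,m}}\},$$
where the bar denotes closure. If $p$ is a distribution and $m<\operatorname{width}(p)$, then there is an $\epsilon>0$ such that every RBM with $m$ hidden units, whatever its weights, is at total variation distance at least $\epsilon$ from $p$.

### 3.2 Deep Models as Coupled Hidden Layers

Each of the following models generates a distribution of the form
$$p(x)=\mathbf a^xf_\theta(x),\qquad f_\theta(x)=\sum_{\eta\in\{0,1\}^h}\rho_\theta(\eta)\prod_{s:\,\eta_s=1}\mathbf u_s^x .\tag{2}$$
Here $\eta$ is the state of the first hidden layer, $a_0$ normalizes, and $\theta$ lists all other multiplicative weights, which are positive.

- **Deep Boltzmann machine (DBM).** There are at least two hidden layers. The first has $h$ units and the others have any positive sizes. The factor $\rho_\theta(\eta)$ is the partition function of the upper layers given $\eta$. With two hidden layers, the second of size $h'$, it equals $\prod_{j=1}^{h'}(1+\mathbf v_j^\eta)$.
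- **Deep belief network (DBN).** An RBM on two hidden layers of sizes $h$ and $h'\ge1$ drives the visible units through a directed logistic layer. Then
$$\rho_\theta(\eta)=\prod_{j=1}^{h'}(1+\mathbf v_j^\eta)\Big/\prod_{i=1}^n\Big(1+a_i\prod_{s:\,\eta_s=1}u_{si}\Big).$$
- **Mixture of $h+1$ product distributions.** Here $\rho_\theta(\eta)=1$ if $\eta$ has at most one non-zero entry, and $\rho_\theta(\eta)=0$ otherwise.

In every case the entries of $f_\theta$ are rational functions of $\theta$ with rational coefficients. Multiplication by $\mathbf a^x$ is an invertible linear map preserving $\mathcal R_{n,m}$, so $\operatorname{width}(p)=\operatorname{width}(f_\theta)$.

### 3.3 Chains of Hidden Units

A *matrix product state* of bond dimension two is a vector of the form
$$f(x)=\boldsymbol\lambda^\top A_1(x_1)\cdots A_n(x_n)\boldsymbol\mu ,\tag{3}$$
whose parameters are the $2\times2$ matrices $A_i(0),A_i(1)$ and the vectors $\boldsymbol\lambda,\boldsymbol\mu$. With positive parameters, $f$ is proportional to the output distribution of a two-state hidden Markov model that has time-dependent parameters and emits on transitions.

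## 4 Theorems of Model Capacity

Our main result is the following.

**Theorem 1.** *Let $p$ be generated by one of the three models of sec. 3.2. For almost every choice of weights, and all integers $k\ge1$ and $0\le\ell\le n$,*
$$\operatorname{width}(p)\ \ge\ \frac{\min\left\{\binom{h+k-1}{k},\,2^\ell\right\}\cdot B(n-\ell,k)-(n+1)}{K(n,k)} .\tag{4}$$
*The bound also holds whenever the weights are real algebraic numbers that are linearly independent over $\mathbb Q$, for example square roots of distinct primes.*

Suitable choices of $k$ and $\ell$ give the following rates.

**Corollary 2.** *Let $h$ depend on $n$, and let $n\to\infty$. For the weights covered by thm. 1:*

1. *If $h\ge n$, then $\operatorname{width}(p)\ge2^{0.36n}$ for all large $n$.*
2. *If $h/n\to\infty$, then $\operatorname{width}(p)\ge2^{n-o(n)}$.*
3. *If $2\le h=o(n)$, then $\operatorname{width}(p)\ge(n/h)^{(1-o(1))(h-1)}$.*

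Every distribution has width below $2^{n-1}$, so item 2 is optimal in the exponent. In this sense a typical DBM with $n\log n+1$ hidden units is as hard for an RBM as an arbitrary table of probabilities. Since eq. 4 is monotone in $h$, item 3 shows that the width is super-polynomial whenever $h\to\infty$, however slowly.

A DBM with one unit in its second layer is the same as an RBM on $n+1$ visible units, one of which has been summed out. Item 1 therefore also says that *marginalizing a single visible variable almost always raises the size of an RBM from $n$ to exponential*.

For mixtures, thm. 1 decides the containment question for all $m$ outside a window of relative size $n^2$.

**Corollary 3.** *For all sufficiently large $n$ and all $2\le m\le2^n/n^2$, almost every mixture of $m+1$ product distributions lies outside $\overline{\mathcal R_{n,m}}$.*

Containment does hold for $m\le1$, and for $m\ge2^{n-1}-1$ by universality.

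Our last result in this section concerns chains.

**Theorem 4.** *For all sufficiently large $n$, and almost every real or complex choice of the parameters in eq. 3, we have $\operatorname{width}(f)\ge2^{n/80}$. In particular this holds for almost every positive choice.*

Bond dimension one gives product states, which have width zero. Two is thus the smallest dimension for which such a statement is possible.

### 4.1 Proof Sketches

We outline the argument here and give it in full in app. B.

A parametric model traces out a surface $\theta\mapsto\log f_\theta$ in a space of dimension $2^n$. Its partial derivatives of orders $1,\ldots,k$ at a point span the *$k$-th osculating space*. For $k=1$ this is the tangent space, and comparing tangent spaces amounts to counting parameters. We compare osculating spaces for large $k$.

The logarithm of eq. 1 is a sum over hidden units. A derivative of one summand is a combination of $k$ fixed functions of $x$, with coefficients that are polynomials in $x$ of degree at most $k$. Each unit therefore contributes at most $K(n,k)$ dimensions, however its weights depend on $\theta$. In a deep model the hidden units are coupled, so derivatives that mix different units do not vanish. We exhibit one assignment of parameters at which the matrix of derivatives contains a Kronecker product, whose rank is the first term in the numerator of eq. 4. A non-zero minor then carries this rank to almost all assignments, as in Cohen et al. (2016).

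It remains to handle limits. Suppose that a set of deep models of positive measure could be approximated arbitrarily well by small RBMs. By tameness this set contains a ball, and the approximations can be chosen as a tame function of $\theta$ and the accuracy. For tame families, pointwise convergence forces convergence of derivatives almost everywhere. The derivative matrix of the deep model would then be a limit of matrices of smaller rank, which is impossible.

### 4.2 Generalization

The argument uses little about the form of the experts in eq. 1. In app. A we show that it applies to products of any tame experts with $d$ parameters each. Once $h\ge(d+1)^2$, at least $2^{n/2}/(d+1)$ experts are needed. Changing the type of hidden unit or the activation function therefore does not close the gap.

## 5 Discussion

We have shown that one additional hidden layer makes a Boltzmann machine exponentially more efficient, for almost all weights and without assumptions on the competing RBM. Together with the theorem of Montúfar and Morton (2015), our results also show that mixtures of products and products of mixtures are incomparable: each model needs exponential size to contain the other.

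The separation is not caused by computational hardness. Mixtures, hidden Markov models, and DBMs with a single top unit all have unnormalized probabilities that can be evaluated with polynomially many arithmetic operations. What an RBM lacks is interaction between the parameters of different hidden units in its unnormalized log-probability. A single shared parent is enough to create exponentially many independent interactions.

Two questions remain. The first is quantitative, as our method gives no useful lower bound on the approximation error. The second concerns a constant number of mixture components. For three components we obtain a width of at least $n^{1-o(1)}$, and we do not know whether the truth is polynomial.

## Appendix A. Generalized Theorem of Model Capacity

An *expert family with $d$ parameters* is the image of a tame map from a subset of $\mathbb R^d$ to $\mathbb C^{\mathcal X}$. The map need not be continuous, and its domain need not be bounded.

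**Theorem 5.** *Let $c>1$, $d\ge1$ and $h\ge(d+1)^c$. Fix expert families $E_1,\ldots,E_m$ with $d$ parameters each, where*
$$1\le m<\frac{2^{(1-1/c)n}}{d+1}.$$
*Then for each model of sec. 3.2 and almost every choice of its weights, $p$ is not a limit of scalar multiples of elements of $E_1*\cdots*E_m$.*

The proof is in app. B.4. We mention three instances.

- Energy-based models with one hidden layer have experts $\exp(v\,\sigma(w_0+\sum_iw_ix_i))$, so $d=n+2$. The activation $\sigma$ may be any tame function, such as ReLU, threshold, sigmoid or softplus.
- RBMs whose hidden units have $D$ states have $d=(D-1)(n+1)$.
- Products of $D$-state hidden Markov models have $d=O(nD^2)$.

Visible biases count as one more expert. In each case, for fixed $D$ and every $\epsilon>0$, a DBM of polynomial size forces $2^{(1-\epsilon)n}$ experts when $n$ is large.

## Appendix B. Proofs

### B.1 Osculating Rank

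We use the following standard facts (van den Dries, 1998, chapters 1, 3, 4, 6 and 7).

- **(T1)** Tame sets are closed under Boolean operations, projections and closure. A tame subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** If $Z\subset U\times\mathbb R^b$ is tame and has a non-empty fiber over every point of $U$, then $Z$ contains the graph of a tame map defined on $U$.
- **(T3)** For every $k$, a tame set is a finite union of tame $C^k$ submanifolds, called cells. Each cell is mapped $C^k$-diffeomorphically onto an open subset of some $\mathbb R^{d'}$ by a coordinate projection. If the set lies in a tame image of a subset of $\mathbb R^d$, then $d'\le d$. A tame set of positive measure contains a ball.
- **(T4)** A tame function on an open set is $C^k$ in a neighborhood of almost every point. The set of these points is tame, and so are the partial derivatives on it.

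Let $U\subset\mathbb R^N$ be open and let $f:U\to\mathcal T$ be $C^k$. We denote by $J_kf(\theta)$ the matrix whose columns are indexed by $\mathcal X$ and whose rows are
$$\partial^\alpha\log f(\theta),\qquad 1\le|\alpha|\le k .$$
The rows do not depend on a branch of the logarithm. Ranks are taken over $\mathbb C$. Two properties follow from the definition and the chain rule:
$$J_k(fg)=J_kf+J_kg,\qquad \operatorname{rowspace}J_k(f\circ\psi)(\tau)\subset\operatorname{rowspace}J_kf(\psi(\tau)).\tag{5}$$
The same notation and properties apply to holomorphic maps, with complex derivatives.

For a tame set $S\subset\mathbb C^{\mathcal X}$, define its *osculating rank* $\operatorname{osc}_k(S)$ as the maximum of $\operatorname{rank}J_kf(\theta)$ over all $N$, all tame $C^k$ maps $f:U\to S\cap\mathcal T$, and all $\theta\in U$. It is zero if there are no such maps. Rank is lower semicontinuous. Hence, if $J_kf$ has rank $r$ at one point, we may shrink $U$ to a ball on which the rank is at least $r$ everywhere.

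The first lemma is a fact of a standard kind in tame geometry, which we prove for completeness.

**Lemma 6.** *Let $U\subset\mathbb R^N$ be open and $e:U\times(0,1)\to\mathbb R$ be tame.*

1. *For almost every $\theta$, the function $e$ is $C^k$ near $(\theta,t)$ for all sufficiently small $t$.*
2. *If $\lim_{t\to0}e(\theta,t)=0$ for every $\theta$, then for almost every $\theta$ we have $\lim_{t\to0}\partial_\theta^\alpha e(\theta,t)=0$ for all $|\alpha|\le k$.*

*Proof.* By (T4), the set $Z$ of points near which $e$ is not $C^k$ is tame and null. By Fubini's theorem its fiber $Z_\theta$ is null for almost every $\theta$, and is then finite by (T1). This proves item 1.

For item 2 we use induction on $|\alpha|$. Suppose that $g=\partial_\theta^\alpha e$, with $|\alpha|<k$, tends to zero for almost every $\theta$. Fix a coordinate $i$. For each positive integer $\nu$ and each sign, consider the tame set
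$$E_\nu^\pm=\{\theta:\ (\theta,t)\notin Z\text{ and }\pm\partial_ig(\theta,t)>1/\nu\ \text{ for all }0<t<1/\nu\}.$$
Suppose $Z_\theta$ is finite and $\partial_ig(\theta,t)$ does not tend to zero. Then for some sign and some $\delta>0$, the set $\{t:\pm\partial_ig(\theta,t)>\delta\}$ accumulates at zero. By (T1) it contains an interval $(0,\delta')$, so $\theta$ lies in some $E_\nu^\pm$.

It thus suffices to show that each $E_\nu^\pm$ is null. If not, it contains a ball. By Fubini's theorem the ball contains points $\theta$ and $\theta'=\theta+\lambda\mathbf e_i$, with $\lambda>0$, at both of which $g$ tends to zero. But the mean value theorem gives $|g(\theta',t)-g(\theta,t)|\ge\lambda/\nu$ for all $t<1/\nu$, a contradiction. ∎

**Lemma 7.** *For tame sets $S_1,\ldots,S_m\subset\mathbb C^{\mathcal X}$,*
$$\operatorname{osc}_k\left(\overline{S_1*\cdots*S_m}\right)\le\sum_{j=1}^m\operatorname{osc}_k(S_j).$$

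*Proof.* Let $f:U\to\overline{S_1*\cdots*S_m}\cap\mathcal T$ be tame and $C^k$, with $\operatorname{rank}J_kf\ge r$ throughout $U$. By (T2) there are tame maps $g_j:U\times(0,1)\to S_j$ whose product $g$ satisfies
$$\|g(\theta,t)-f(\theta)\|_\infty<\min\Big\{t,\ \min_x|f(\theta)(x)|\Big\}.$$
In particular $g$, and hence every $g_j$, takes values in $\mathcal T$.

Apply lemma 6 to the real and imaginary parts of the entries, using item 1 for the $g_j$ and item 2 for $g-f$. We obtain a point $\theta$ with two properties. All $g_j$ are $C^k$ near $(\theta,t)$ for small $t$, and $\partial_\theta^\alpha g(\theta,t)\to\partial^\alpha f(\theta)$ for all $|\alpha|\le k$.

A logarithmic derivative is a polynomial in the ordinary derivatives divided by a power of the value, and $f(\theta)$ has no zero entry. Therefore
$$\sum_{j=1}^mJ_k\big(g_j(\cdot,t)\big)(\theta)=J_k\big(g(\cdot,t)\big)(\theta)\ \longrightarrow\ J_kf(\theta)\qquad(t\to0).$$
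For small $t$ the left side consequently has rank at least $r$. On a small ball around $\theta$, the map $g_j(\cdot,t)$ is a tame $C^k$ map into $S_j\cap\mathcal T$. So the $j$-th summand has rank at most $\operatorname{osc}_k(S_j)$, and the claim follows. ∎

**Lemma 8.** $\operatorname{osc}_k(\overline{\mathcal R_{n,m}})\le n+1+m\,K(n,k)$.

*Proof.* Let $S_0=\{x\mapsto\mathbf u^x\}$ and $S_1=\{x\mapsto1+\mathbf u^x\}$, with $\mathbf u\in(\mathbb C\setminus\{0\})^{n+1}$. By lemma 7 it suffices to show that $\operatorname{osc}_k(S_0)\le n+1$ and $\operatorname{osc}_k(S_1)\le K(n,k)$.

Let $f$ be a tame $C^k$ map into $S_0$ or $S_1\cap\mathcal T$, with $\operatorname{rank}J_kf\ge r$ everywhere. By (T2) and (T4), on some ball we can choose multiplicative weights $\mathbf u(\theta)$ for $f(\theta)$ that are $C^k$ in $\theta$. On this ball $u_i=e^{w_i}$ with $w_i$ of class $C^k$. Put $L(\theta,x)=w_0(\theta)+\sum_iw_i(\theta)x_i$. Every $\theta$-derivative of $L$ is affine in $x$, which settles the case of $S_0$.

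For $S_1$, let $\varphi(\zeta)=\log(1+e^\zeta)$. The chain rule gives
$$\partial^\alpha\log f(\theta)(x)=\sum_{l=1}^{|\alpha|}\varphi^{(l)}\big(L(\theta,x)\big)\,Q_{\alpha,l}(\theta,x),$$
where $Q_{\alpha,l}$ is a sum of products of $l$ derivatives of $L$. It is thus a polynomial in $x$ of degree at most $l$. For fixed $\theta$, all rows of $J_kf(\theta)$ lie in a space of dimension at most $\sum_{l=1}^kB(n,l)=K(n,k)$. ∎

The next lemma reduces each of our theorems to a computation at a single point. That point may be complex and may have zero multiplicative weights.

**Lemma 9.** *Let the entries of $f_\theta\in\mathbb C^{\mathcal X}$ be rational functions of $\theta\in\mathbb C^N$ with rational coefficients. Suppose that at some $\theta^*$ they are defined and non-zero, and that $\operatorname{rank}J_kf(\theta^*)\ge R$. Let $S$ be tame with $\operatorname{osc}_k(S)<R$. Then $f_\theta\notin S$ for almost every $\theta\in\mathbb R^N$ and for almost every $\theta\in\mathbb C^N$.*

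*If $S$ is semialgebraic and defined over $\mathbb Q$, then $f_\theta\notin S$ for every real $\theta$ whose coordinates are algebraically independent over $\mathbb Q$.*

*Proof.* The entries of $J_kf$ are rational functions, and some $R\times R$ minor is not identically zero. The set $E=\{\theta\in\mathbb R^N:f_\theta\text{ is defined and lies in }S\cap\mathcal T\}$ is tame. If it had positive measure it would contain a ball. The minor is non-zero somewhere on that ball, which gives $\operatorname{osc}_k(S)\ge R$, a contradiction. So $E$ is null.

The parameters at which $f_\theta$ is undefined or has a zero entry lie in the zero set of a non-zero polynomial over $\mathbb Q$, which is also null. This proves the real case. The complex case is identical, viewing $\mathbb C^N$ as $\mathbb R^{2N}$ and differentiating along the real directions.

For the last claim, the Tarski–Seidenberg theorem describes $E$ by sign conditions on finitely many non-zero polynomials over $\mathbb Q$. None of them vanishes at an algebraically independent $\theta$. If such a $\theta$ were in $E$, a neighborhood of it would be too, which is impossible. Since $f_\theta$ is defined and lies in $\mathcal T$ at such a point, we get $f_\theta\notin S$. ∎

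### B.2 Proof of Theorems 1 and 4

Consider the two polynomials
$$P_{\rm mix}(\mathbf z)=1+\sum_{s=1}^hz_s,\qquad P_{\rm deep}(\mathbf z)=1+\prod_{s=1}^h(1+z_s).$$
Let $P$ be either one. Put $D_s=z_s\,\partial/\partial z_s$, and for a multi-index $\beta$ let $\kappa_\beta=D^\beta\log P$.

**Lemma 10.** *For every $k\ge1$, the $\binom{h+k-1}{k}$ rational functions $\kappa_\beta$ with $|\beta|=k$ are linearly independent.*

*Proof.* By induction on $k$,
$$\kappa_\beta=(-1)^{k-1}(k-1)!\,\frac{\prod_s(D_sP)^{\beta_s}}{P^k}+\frac{\text{a polynomial}}{P^{k-1}} .$$
Suppose that $\sum_\beta q_\beta\kappa_\beta=0$, and let $Q(\boldsymbol\xi)=\sum_\beta q_\beta\prod_s\xi_s^{\beta_s}$, which is homogeneous of degree $k$. Multiplying the relation by $P^k$ shows that $Q(D_1P,\ldots,D_hP)$ vanishes at every complex zero of $P$. We must show that $Q=0$.

For $P_{\rm mix}$ we have $D_sP=z_s$. So $Q$ vanishes on the hyperplane $\sum_s\xi_s=-1$, and by homogeneity on a dense set.

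For $P_{\rm deep}$, at a zero we have $\prod_s(1+z_s)=-1$, and therefore
$$D_sP=-\frac{z_s}{1+z_s}=\frac1{1+z_s}-1 .$$
Take any $\boldsymbol\xi\ne0$. The polynomial $\lambda\mapsto\prod_s(1+\lambda\xi_s)$ is non-constant and equals $1$ at the origin, so it equals $-1$ at some complex $\lambda\ne0$. Define $\mathbf z$ by $1+z_s=1/(1+\lambda\xi_s)$. Then $P(\mathbf z)=0$ and $D_sP(\mathbf z)=\lambda\xi_s$. Hence $Q(\boldsymbol\xi)=0$. ∎

**Lemma 11.** *For each model of sec. 3.2, every $k\ge1$ and every $0\le\ell\le n$, there is a point $\theta^*$ at which $f_\theta$ is defined, lies in $\mathcal T$, and satisfies*
$$\operatorname{rank}J_kf(\theta^*)\ge M\cdot B(n-\ell,k),\qquad M:=\min\left\{\tbinom{h+k-1}{k},2^\ell\right\}.$$

*Proof.* We first fix all parameters other than $\mathbf u_1,\ldots,\mathbf u_h$. By eq. 5 this cannot increase the rank.

For a DBM or DBN, set to zero the multiplicative bias of every unit above the first hidden layer, except for one unit of the second layer. Give that unit $\mathbf v=(1,0,\ldots,0)$. For a DBN set also $a_1=\cdots=a_n=0$, so that all denominators in $\rho_\theta$ equal one. (Recall that $f_\theta$ does not include the factor $\mathbf a^x$.) Then $\rho_\theta(0)=2$, and $\rho_\theta(\eta)=1$ for $\eta\ne0$. Consequently
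$$f_\theta(x)=P(\mathbf u_1^x,\ldots,\mathbf u_h^x)$$
with $P=P_{\rm deep}$. For a mixture the same formula holds with $P=P_{\rm mix}$.

We take the $u_{si}$ positive and use the coordinates $w_{si}=\log u_{si}$, which by eq. 5 does not change the rank. With the convention $x_0=1$,
$$\frac{\partial^k\log f_\theta(x)}{\partial w_{s_1i_1}\cdots\partial w_{s_ki_k}}=x_{i_1}\cdots x_{i_k}\cdot\kappa_\beta(\mathbf u_1^x,\ldots,\mathbf u_h^x),\tag{6}$$
where $\beta_s$ is the number of occurrences of $s$ among $s_1,\ldots,s_k$.

Choose reals $\gamma_1,\ldots,\gamma_h$ that are linearly independent over $\mathbb Q$, and define
$$\phi_\beta(\xi)=\kappa_\beta(e^{\gamma_1\xi},\ldots,e^{\gamma_h\xi}),\qquad\xi\in\mathbb R .$$
Along this curve $P$ is positive, and distinct monomials in $\mathbf z$ become exponentials with distinct rates. No non-zero polynomial therefore vanishes on the whole curve. By lemma 10, the $\phi_\beta$ with $|\beta|=k$ are linearly independent analytic functions.

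Select $M$ of them. The Wronskian of linearly independent analytic functions is not identically zero (Bôcher, 1900), so it is non-zero at some $\xi_0$. It follows that the $M\times M$ matrix $\big(\phi_\beta(\xi_0+j\delta)\big)_{\beta,\ 0\le j<M}$ is invertible for small $\delta>0$. Indeed, invertible column operations replace column $j$ by the $j$-th forward difference divided by $\delta^j$, and the result tends to the Wronskian matrix as $\delta\to0$. Fix such a $\delta$.

Now assign
$$w_{s0}=\gamma_s\xi_0,\qquad w_{si}=\gamma_s\delta\,2^{i-1}\quad(1\le i\le\ell),\qquad w_{si}=0\quad(i>\ell).$$
Then $\mathbf u_s^x=e^{\gamma_s(\xi_0+j(x)\delta)}$, where $j(x)=\sum_{i=1}^{\ell}2^{i-1}x_i$ takes every value from $0$ to $2^\ell-1$. In eq. 6 let $i_1,\ldots,i_k$ range over $\{0,\ell+1,\ldots,n\}$. We obtain all rows
$$x\ \mapsto\ \phi_\beta\big(\xi_0+j(x)\delta\big)\prod_{i\in I}x_i,\qquad I\subset\{\ell+1,\ldots,n\},\quad|I|\le k .$$
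The first factor depends only on $x_1,\ldots,x_\ell$, and the second only on the remaining variables. For the selected $\beta$, these rows thus form the Kronecker product of a matrix of rank $M$ and a matrix of rank $B(n-\ell,k)$. Ranks multiply under the Kronecker product. ∎

*Proof of thm. 1.* Fix $k$ and $\ell$, and let $m\ge0$ be an integer smaller than the right side of eq. 4. By lemma 8,
$$\operatorname{osc}_k(\overline{\mathcal R_{n,m}})\le n+1+mK(n,k)<M\cdot B(n-\ell,k).$$
Lemmas 9 and 11 give $f_\theta\notin\overline{\mathcal R_{n,m}}$ for almost every $\theta$. A countable union over $k,\ell,m$ proves the first claim, since $\operatorname{width}(p)=\operatorname{width}(f_\theta)$.

The Lindemann–Weierstrass theorem states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent (Baker, 1975, chapter 1). The set $\overline{\mathcal R_{n,m}}$ is semialgebraic and defined over $\mathbb Q$. The second claim therefore follows from the last part of lemma 9. ∎

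*Proof of thm. 4.* Let $G=\lfloor n/4\rfloor$ and $k=\lfloor G/6\rfloor$. Divide the first $4G$ sites into $G$ consecutive blocks of four, and let $b(i)$ be the block of site $i$. Call the first site of block $b$ its *marker*, with variable $y_b$, and call the other three *free*. Take $\boldsymbol\lambda=(1,1)^\top$, $\boldsymbol\mu=(0,1)^\top$, and
$$A_i=\begin{pmatrix}2^{y_b}&0\\0&1\end{pmatrix}\ \text{ at the marker of block }b,\qquad A_i=\begin{pmatrix}e^{\sigma_ix_i}&\tau_ix_i\\0&1\end{pmatrix}\ \text{ at a free site}.$$
Any remaining sites get the identity matrix. Multiplying out, with $i$ and $j$ ranging over free sites,
$$f(x)=1+\sum_i\tau_ix_i\,2^{\,y_1+\cdots+y_{b(i)}}\exp\Big(\sum_{j<i}\sigma_jx_j\Big).$$
We differentiate at $\sigma=\tau=0$, where $f\equiv1$. By eq. 5, the rank found in this subfamily bounds from below the rank for the full parametrization.

Let $I$ be a set of $k$ free sites lying in distinct blocks, and let $A\subset I$ contain the largest element of $I$. Differentiate $\log f$ once in $\tau_i$ for each $i\in A$, and once in $\sigma_j$ for each $j\in I\setminus A$. The result is
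$$(-1)^{|A|-1}(|A|-1)!\prod_{j\in I\setminus A}\big|\{i\in A:i>j\}\big|\ \cdot\ \prod_{i\in I}x_i\ \prod_{b=1}^G2^{\,c_A(b)y_b},\tag{7}$$
where $c_A(b)=|\{i\in A:b(i)\ge b\}|$. The constant in front is non-zero because $\max I\in A$.

We claim that these rows are linearly independent. Distinct sets $I$ give distinct monomials in the free variables, so it suffices to fix $I$. Distinct sets $A$ then give distinct sequences $c=c_A$, each satisfying $c(G+1)=0$ and $c(b)-c(b+1)\in\{0,1\}$. Consider a linear relation among the functions $\prod_b2^{c(b)y_b}$ for such sequences. There are two possible values of $c(G)$, and the corresponding functions $2^{c(G)y_G}$ of $y_G\in\{0,1\}$ are independent. The relation therefore splits according to $c(G)$. Given $c(G)$ there are two possible values of $c(G-1)$, so it splits again. Continuing down to $b=1$ isolates every coefficient, which proves the claim.

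The rank is thus at least $R=2^{k-1}3^k\binom Gk$. By lemmas 8 and 9, almost everywhere $\operatorname{width}(f)\ge(R-n-1)/K(n,k)$. Using eq. 8 below and $K(n,k)\ge n+1$, we get
$$\operatorname{width}(f)\ \ge\ \frac{6^k\binom Gk}{8\binom nk}-1\ \ge\ \frac18\left(\frac{6(G-k)}{n}\right)^k-1=(5/4)^{\,n/24-o(n)} .$$
Since $\log_2(5/4)/24>1/80$, the theorem follows. ∎

### B.3 Proof of Corollaries 2 and 3

For $1\le i\le n/3$ we have $\binom n{i-1}\le\frac12\binom ni$. Hence, for $1\le k\le n/3$,
$$K(n,k)\le\sum_{j=0}^k(j+1)\binom n{k-j}\le\binom nk\sum_{j\ge0}(j+1)2^{-j}=4\binom nk .\tag{8}$$
Also $K(n,k)\ge n+1$, so the term $n+1$ in eq. 4 lowers the bound by at most one.

*Proof of corollary 2.* For item 1, take $k=\lfloor n/8\rfloor$ and $\ell=\lfloor n/2\rfloor$, and let $H$ denote binary entropy. We have $\binom{h+k-1}k\ge2^{\frac98H(1/9)n-o(n)}$ and $\frac98H(1/9)>0.56$. So for large $n$ the minimum in eq. 4 is $2^\ell$. The bound is then $2^{cn-o(n)}$, with
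$$c=\tfrac12+\tfrac12H(1/4)-H(1/8)>0.362 .$$

For item 2, take $\ell=n$ and $k=\lceil n/\log_2(h/n)\rceil$. Then $k=o(n)$, and for large $n$ we have $\binom{h+k-1}k\ge(h/k)^k\ge(h/n)^k\ge2^n$. The bound is $(2^n-n-1)/K(n,k)$, and $K(n,k)=2^{o(n)}$ by eq. 8.

For item 3, let $L=\log_2(n/h)$, which tends to infinity. Take $k=\lfloor n/L\rfloor$ and $\ell=\lceil(h-1)L\rceil$, both of which are $o(n)$. Then
$$\binom{h+k-1}{k}\ge(k/h)^{h-1}=2^{(1-o(1))L(h-1)},\qquad 2^\ell\ge2^{L(h-1)} .$$
Moreover, by eq. 8,
$$\frac{B(n-\ell,k)}{K(n,k)}\ge\frac{\binom{n-\ell}k}{4\binom nk}\ge\frac14\Big(1-\frac{\ell}{n-k}\Big)^k=2^{-O(h)} .$$
Since $h\ge2$, we have $h=o(L(h-1))$, and the claim follows. ∎

*Proof of corollary 3.* Apply thm. 1 with $h=m$ and $k=2$, so that $K(n,2)=(n^2+3n+4)/2$. All error terms below are uniform in $m$.

If $m\le n^3$, take $\ell=\lceil6\log_2n\rceil$. Then $2^\ell\ge\binom{m+1}2$ and $B(n-\ell,2)/K(n,2)\to1$. The bound is $(1-o(1))\binom{m+1}2$. For large $n$ this exceeds $m$, because $\binom{m+1}2\ge3m/2$.

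If $n^3<m\le2^n/n^2$, take $\ell=n$. Both $\binom{m+1}2$ and $2^n$ are at least $n^2m$. The bound is therefore at least $(2-o(1))m$, which again exceeds $m$. ∎

### B.4 Proof of Theorem 5

We first show that an expert family $E$ with $d$ parameters satisfies
$$\operatorname{osc}_k(E)\le\binom{d+k}k-1 .$$
Let $f:U\to E\cap\mathcal T$ be tame and $C^k$, with $\operatorname{rank}J_kf\ge r$ everywhere. Decompose $E\cap\mathcal T$ into cells as in (T3). The preimage of some cell has positive measure, and so contains a ball. On that ball $f=\psi\circ(\pi\circ f)$, where $\pi$ projects the cell onto an open subset of $\mathbb R^{d'}$ with $d'\le d$, and $\psi$ is its $C^k$ inverse. By eq. 5, $r$ is at most the number of rows of $J_k\psi$, which is $\binom{d'+k}k-1$.

The set of constant vectors has osculating rank at most one. Let $S$ be the closure of the scalar multiples of $E_1*\cdots*E_m$. Lemma 7 gives
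$$\operatorname{osc}_k(S)\le1+m\left(\binom{d+k}k-1\right)\le m\binom{d+k}k .$$

Choose the smallest $k$ with $\binom{h+k-1}k\ge2^n$. For $i\ge1$, convexity of $t\mapsto(1+dt)^c$ on $[0,1]$ yields
$$(1+d/i)^c\le1+\frac{(d+1)^c-1}{i}\le1+\frac{h-1}i .$$
Therefore
$$\binom{d+k}k\le(d+1)\prod_{i=1}^{k-1}\Big(1+\frac di\Big)\le(d+1)\binom{h+k-2}{k-1}^{1/c}\le(d+1)\,2^{n/c}.$$
By the assumption on $m$, we conclude that $\operatorname{osc}_k(S)<2^n$.

By lemma 11 with $\ell=n$, the derivatives of $\log f_\theta$ of orders $1,\ldots,k$ have rank $2^n$ at some point. Its proof differentiates only with respect to $\mathbf u_1,\ldots,\mathbf u_h$. By continuity, these rows retain rank $2^n$ at a nearby point where $a_1,\ldots,a_n$ are all non-zero. They are unchanged when $f_\theta(x)$ is multiplied by $\prod_{i:\,x_i=1}a_i$. Lemma 9, applied to this product with $R=2^n$, shows that it lies outside $S$ for almost every $\theta$. Since $p$ is a non-zero scalar multiple of the product, $p\notin S$. ∎

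## Appendix C. Related Work

The representational power of RBMs is surveyed by Montúfar (2018). The closest lower bound to ours is that of Martens et al. (2013). They view the unnormalized log-probability as a network with one hidden layer, and show that representing inner product modulo two with a margin requires either exponentially many units or exponentially large weights. Their bound tolerates constant error in the log-probability, which ours does not. Ours places no restriction on the weights, holds for almost all targets, and reaches the optimal exponent. Gao and Duan (2017) show that deep machines represent quantum states that RBMs cannot represent efficiently unless the polynomial hierarchy collapses. Their argument rests on the hardness of evaluating amplitudes, so it does not reach easily evaluated targets such as mixtures or chains. Chen et al. (2018) give conditions for converting a tensor network state into an RBM of a prescribed architecture. Thm. 4 shows that for a generic state of bond dimension two, the conversion fails for every architecture of sub-exponential size.

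On the algebraic side, Cueto et al. (2010) and Montúfar and Morton (2017) studied the dimension of the RBM model, which corresponds to the case $k=1$ of our invariant. Montúfar et al. (2011), Montúfar and Morton (2015) and Seigal and Montúfar (2018) obtained the relations between RBMs and mixtures described in sec. 1. Antolini et al. (2025) study decompositions into entry-wise products of points of an algebraic variety. In that language, our theorems bound from below the number of rank-two factors needed to approximate a generic tensor of given rank or bond dimension.

For feed-forward ReLU networks, Safran (2026) proves an exponential depth hierarchy in $L_2$. Krishnan and Mossel (2026) prove depth lower bounds on binary inputs, and explain why separations with Boolean outputs would imply lower bounds for threshold circuits. These works do not treat models with latent variables.

Several ingredients of our proof are known. Cohen et al. (2016) showed that almost all deep convolutional arithmetic circuits require exponential size from shallow ones. The technique of certifying a large rank by Kronecker products, extending it to almost all weights through a non-zero minor, and ruling out approximation by semicontinuity of rank, appears there. Their matrix is a flattening of the target tensor. It cannot serve here, because an RBM with $n/2$ hidden units already has flattenings of rank $2^{n/2}$. Osculating spaces are classical objects in projective geometry. Spans of derivatives with respect to the *inputs* underlie the lower bounds of Nisan and Wigderson (1997), and input derivatives also appear in the analysis of ridge functions by Diaconis and Shahshahani (1984). Algebraically independent coefficients are a standard source of hard instances in algebraic complexity (see Shoup and Smolensky, 1997). To our knowledge, the use of high-order derivatives with respect to the *parameters* to bound the size of a product of experts, and the resulting theorems, are new.
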